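# Breaking Ties in Boosted Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a *large-spread* tree ensemble can be verified efficiently, because thresholds of different trees lie more than twice the attacker's budget apart. As the budget tends to zero, this condition only says that no two trees share a split. We ask how many nodes it takes to remove such *ties* from an ensemble without changing any of its robust predictions. For hard voting, polynomially many suffice. Real-valued scores change the answer: there is an architecture of $m$ trees of depth two that needs $2^{\Theta(m)}$ nodes for almost all scores. When scores are slightly random, we show that the cost is exponential only in the number of trees that share a single split. For arbitrary scores, it can be $2^{\Theta(m)}$ even if no split occurs in more than two trees. The lower bounds are unconditional and allow any loss of robustness radius. They extend to the recent class of well-typed ensembles, and to any ensemble that can be certified one tree at a time.

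## 1 Introduction

Tree ensembles are a standard choice for tabular data, and an attacker can often change their predictions by slightly perturbing the input. Deciding whether such a perturbation exists is NP-hard [9]. *Verifiable learning* avoids this obstacle by restricting the model. Calzavara et al. introduced large-spread ensembles, first for hard majority voting [6] and then for boosted trees with real-valued scores [5]. Calzavara, Cazzaro and Cordy recently enlarged the class by means of a type system [4]. These works measure the price of the restriction experimentally.

Against a very weak attacker, one might expect no price at all. An ensemble is large-spread for some positive budget as soon as no two of its trees contain the same split, and nudging the thresholds achieves this. However, tied trees may compensate for each other. Nudging opens a thin region where one tree has crossed the split and another has not. The prediction there can be wrong, however robust the original model was.

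We therefore study the following question. Given an ensemble, how large must a tie-free ensemble be if it agrees with the original wherever the original is robust? The new model may use any trees, thresholds and scores. The answer turns on the feature that distinguishes [5] from [6], namely real-valued scores.

**Contributions.** Consider an ensemble with $N$ nodes and $m$ trees of at most $\ell$ leaves, in which each split occurs in at most $\kappa$ trees.

1. We show that hard-voting ensembles can be untied with $O(mN^2)$ nodes. For scores in $[-1,1]$, all robust predictions of margin $\gamma$ can be kept with $\mathrm{poly}(N)/\gamma$ nodes (Section 3.2).
2. We give a construction that needs no margin. If the scores are independent with bounded densities, then with high probability it keeps every robust prediction using $\mathrm{poly}(N)\,\ell^{4\kappa}$ nodes (Section 3.3).
3. We prove matching lower bounds for trees of depth two with random scores. The size $2^{\Omega(\kappa)}$ is necessary, and the exponent of $1/\gamma$ is optimal (Section 4.4).
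4. We show that the randomness assumption cannot be dropped: some ensembles of depth two with $\kappa=2$ need $2^{\Omega(m)}$ nodes (Section 4.5).

Both lower bounds apply to every model on which the linear-time verifier of [5] succeeds. Hence no relaxation of the large-spread condition can escape them while keeping that verifier.

## 2 Background

We follow the terminology of [5]. Table 1 collects the notation, and logarithms are in base 2.

| Symbol | Meaning |
|---|---|
| $d,\ m,\ N$ | Numbers of features, trees and nodes |
| $\ell$ | Largest number of leaves in a tree |
| $q$ | Number of distinct splits, so $q\le N$ |
| $\kappa$ | Largest number of trees containing the same split |
| $B$ | Sum over the trees of (largest score minus smallest score) |
| $A_{p,k}$ | $L_p$-attacker with budget $k$ |

*Table 1: Notation.*

### 2.1 Boosted Tree Ensembles

Instances are vectors $\vec x\in\mathbb R^d$. Each internal node of a regression tree carries a *split* $(f,v)$, which sends $\vec x$ left if $x_f\le v$ and right otherwise. Each leaf carries a real score, and $t(\vec x)$ is the score of the leaf that $\vec x$ reaches in the tree $t$.

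An ensemble $T=(t_1,\dots,t_m)$ has *raw prediction* $\widehat T=\sum_i t_i$. It predicts $+1$ if $\widehat T(\vec x)\ge0$, and $-1$ otherwise. An increasing inverse link function with an arbitrary decision threshold reduces to this case by adding a constant to the scores of one tree. *Hard voting* is the case where $m$ is odd and all scores are $\pm1$.

### 2.2 Robustness and Verifiable Ensembles

Fix $p\in[1,\infty]$ and let $A_{p,k}(\vec x)=\{\vec z:\|\vec z-\vec x\|_p\le k\}$. The ensemble is *robust* against $A_{p,k}$ on $\vec x$ with label $y$ if it predicts $y$ throughout this set. It has *margin* $\gamma>0$ there if $y\,\widehat T\ge\gamma$ throughout the set.

An ensemble is *large-spread* for $A_{p,k}$ if any two nodes of different trees that test the same feature have thresholds more than $2k$ apart [5, 6]. A *well-typed* ensemble [4] may also contain closer pairs, but only if no instance reaches both nodes. This is the only property of the type system that we use.

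For $p=\infty$, the verifier of [5] picks the attacker's best reachable leaf in each tree and checks the sign of the sum. This is exact for the two classes above. On arbitrary ensembles it is the sound but incomplete test of Andriushchenko and Hein [1].

## 3 Untying Boosted Ensembles

### 3.1 Problem Statement

Call an ensemble *tie-free* if no split occurs in two of its trees. Equivalently, it is large-spread for some $k>0$. Fix a radius $R>0$.

**Definition 1 (Replacement).** An ensemble $T'$ is a *replacement* for $T$ if $T'(\vec x)=y$ whenever $T$ is robust against $A_{p,R}$ on $\vec x$ with label $y$. It is a *$\gamma$-replacement* if this holds whenever $T$ also has margin $\gamma$ there.

**Problem 1 (Untying).** Determine the least number of nodes $U(T)$ of a tie-free replacement for $T$, and the least number $U_\gamma(T)$ for a tie-free $\gamma$-replacement.

For every small enough $k$, a tie-free replacement is large-spread for $A_{p,k}$. It is also robust against $A_{p,k}$ wherever $T$ is robust against $A_{p,2R}$. Stacking all the trees into one gives $U(T)=O(\ell^m)$.

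To see why nudging fails, let $\operatorname{sg}(x)$ be $1$ for $x>0$ and $-1$ otherwise. The trees $t_1=2\operatorname{sg}(x_1)\operatorname{sg}(x_2)$ and $t_2=1-t_1$ sum to $1$, so their ensemble is robust everywhere. If their thresholds on $x_1$ are separated, in either order, the sum in between equals $-3$ for suitable $x_2$.

### 3.2 Basic Construction

Our first construction outvotes the faulty regions with shifted copies, as in the proof of Kolmogorov's superposition theorem [10]. Assume $q\ge1$. Choose $0<h\le R/(2d)$, smaller than the distance between any two distinct thresholds of the same feature. Cut $(0,h]$ into $J$ equal intervals $W_1,\dots,W_J$, called *windows*.

To *stagger* a list of trees, we include, for each window $W_j$ and each tree $t$ of the list, a copy $\vec x\mapsto t(\vec x+s\vec1)$ with its own shift $s\in W_j$. The copies for $W_j$ form *block* $j$. We choose the shifts one at a time, avoiding the finitely many values that would create a tie. The result is tie-free.

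A window is *calm* for $\vec x$ if each tree of $T$ reaches the same leaf on all points $\vec x+s\vec1$ with $s$ in the window. Any other window contains $v-x_f$ for some split $(f,v)$ of $T$. Hence all but at most $q$ windows are calm.

**Theorem 1.** *Every ensemble satisfies $U_\gamma(T)\le(qB/\gamma+1)N$. Every hard-voting ensemble has a tie-free hard-voting replacement with $O(mN^2)$ nodes.*

*Proof.* Stagger the trees of $T$ with $J=\lfloor qB/\gamma\rfloor+1$. Suppose that $T$ has margin $\gamma$ on $\vec x$ with label $y$. The sum of block $j$ is within $B$ of $\widehat T(\vec x+s\vec1)$ for any $s\in W_j$, and equals it if $W_j$ is calm. These points belong to $A_{p,R}(\vec x)$, so
$$y\,\widehat{T'}(\vec x)\ge J\gamma-qB>0 .$$
Under hard voting, $B\le2m$ and every robust prediction has margin $1$. We can therefore take the odd number $J=2qm+1$. ∎

### 3.3 Margin-Free Construction

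With real scores, robust predictions can have exponentially small margins. We now create a margin exactly where staggering needs one, which is near the splits.

For a split $e$, let $t^{e,\mathrm{right}}$ and $t^{e,\mathrm{left}}$ be obtained from $t$ by forcing the outcome of every node with split $e$.

**Definition 2 (Smallest Jump).** The *jump* at $e$ is $\Delta_e=\sum_i(t_i^{e,\mathrm{right}}-t_i^{e,\mathrm{left}})$. The *smallest jump* $\beta$ is the minimum of $|\Delta_e(\vec x)|$ over all $\vec x$ and all splits $e$ that lie on the path of $\vec x$ in some tree.

Clearly $\beta\le B$. At most $\kappa$ trees contribute to $\Delta_e$, so stacking computes it with a single tree of at most $\ell^{2\kappa}$ leaves.

**Theorem 2.** *If $\beta>0$, then $U(T)=O(N^3\ell^{2\kappa}B/\beta)$.*

*Proof.* Say that $\vec z$ is *near* $e=(f,v)$ if $v-h<z_f\le v+h$. In that case, let $\pi_e(\vec z)$ be obtained by adding $h$ to $z_f$ if $z_f\le v$, and subtracting $h$ otherwise. This changes the outcome of $e$ and of no other split of $T$. If $\vec z$ is not near $e$, let $\pi_e(\vec z)=\vec z$. Define
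$$c_e(\vec z)=\frac{\widehat T(\pi_e(\vec z))-\widehat T(\vec z)}{2q}.$$
Depending on $z_f$, this equals $0$ or $\pm\Delta_e(\vec z)/(2q)$. So $c_e$ is a tree with at most $2\ell^{2\kappa}+2$ leaves. Obtain $T'$ by staggering the trees $t_i$ and $c_e$ with $J=q+\lceil2q^2B/\beta\rceil$. It has the claimed size.

Fix $\vec x$, and let $a^-$ and $a^+$ be the minimum and maximum of $\widehat T$ on $A_{p,R}(\vec x)$. It suffices to prove
$$Ja^-\le\widehat{T'}(\vec x)\le Ja^+. \tag{1}$$
Let $\vec z_i$ and $\vec z_e$ be the shifted points at which block $j$ evaluates $t_i$ and $c_e$. The block sums to $M_j+E_j$, where
$$M_j=\frac1q\sum_e\frac{\widehat T(\vec z_e)+\widehat T(\pi_e(\vec z_e))}2,\qquad E_j=\sum_it_i(\vec z_i)-\frac1q\sum_e\widehat T(\vec z_e).$$
All these points are within distance $dh+h\le R$ of $\vec x$, so $M_j\in[a^-,a^+]$. Moreover $|E_j|\le B$, and $E_j=0$ if $W_j$ is calm. This proves (1) when all windows are calm.

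Otherwise, some tree $t$ of $T$ reaches two different leaves on the segment $\{\vec x+s\vec1:0<s\le h\}$. Consider a calm window $W_j$. All its points follow one path in $t$, and some point of the segment leaves this path at a split $e$. The segment crosses $e$, so all its points are near $e$. Since $e$ lies on the path of $\vec z_e$, we get
$$|\widehat T(\pi_e(\vec z_e))-\widehat T(\vec z_e)|\ge\beta .$$
The midpoint of these two values is at least $\beta/2$ away from both ends of $[a^-,a^+]$. Hence $M_j$ is at least $\beta/(2q)$ away from both ends. The calm blocks thus provide a total slack of at least $(J-q)\beta/(2q)\ge qB\ge\sum_j|E_j|$, which proves (1). ∎

Small jumps require scores that nearly cancel, and noise makes this unlikely. We use the bounded-density model of smoothed analysis [2, 14].

**Corollary 1.** *Fix the trees and their splits. Draw the scores independently from arbitrary distributions on $[-1,1]$ with densities at most $\phi$. With probability at least $1-\varepsilon$,*
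$$U(T)=O(\phi N^5\ell^{4\kappa}/\varepsilon).$$

*Proof.* The values $\Delta_e(\vec x)$ are given by at most $q\ell^{2\kappa}$ linear forms in the scores. If $e$ lies on the path of $\vec x$ in $t$, the two forced versions of $t$ reach different leaves. The form then has a coefficient $\pm1$, so its density is at most $\phi$. A union bound gives $\beta\ge\varepsilon/(2\phi q\ell^{2\kappa})$ with probability at least $1-\varepsilon$. Finally, $B\le2N$. ∎

**Complexity.** For bounded $\ell$ and $\kappa$ the size is polynomial, even if chains of ties connect all the trees. Merging tied trees would then collapse the whole ensemble into one tree.

## 4 Lower Bounds

When one feature moves, the trees of a tie-free ensemble change one at a time, and all the intermediate sums must remain correct. We show that random scores force each such change to be exponentially small. We do not optimize constants.

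### 4.1 Compositional Replacements

We prove the lower bounds for a class defined by the verifier itself.

**Definition 3 (Compositional Replacement).** An ensemble $T'=(t'_i)_i$ *certifies* $y$ on $\vec x$ if, for some $k>0$, the sum $\sum_it'_i(\vec z_i)$ gives the label $y$ for all choices of $\vec z_i\in A_{\infty,k}(\vec x)$. A replacement or $\gamma$-replacement is *compositional* if it certifies every prediction required by Definition 1.

The next lemma is a local form of the composition property in [4, 6].

**Lemma 1.** *A tie-free or well-typed replacement for radius $R$ is a compositional replacement for radius $2R$. The same holds for $\gamma$-replacements.*

*Proof.* Suppose that radius $2R$ requires the label $y$ on $\vec x$. Then $T'$ predicts $y$ throughout $A_{p,R}(\vec x)$. Take $k$ so small that this set contains $A_{\infty,k}(\vec x)$, and that every split $(f,v)$ of $T'$ with $|v-x_f|\le k$ has $v=x_f$. Call a node *reachable* if some point of $A_{\infty,k}(\vec x)$ reaches it.

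We claim that no split $(f,x_f)$ occurs at reachable nodes of two trees. Otherwise, take such a pair of nodes of least total depth. By assumption, the boxes of instances that reach them are disjoint, so they are separated along some feature $f'$. Both boxes meet $A_{\infty,k}(\vec x)$. Hence both nodes have a proper ancestor with split $(f',x_{f'})$, contradicting minimality.

Given points $\vec z_i$, form $\vec z$ by copying coordinate $f$ from $\vec z_i$ if tree $i$ has a reachable split $(f,x_f)$, and from $\vec x$ if no tree does. Then $\sum_it'_i(\vec z_i)=\widehat{T'}(\vec z)$, which gives the label $y$. ∎

Our bounds hold for every radius, so Lemma 1 transfers them to $U$, to $U_\gamma$ and to well-typed ensembles.

**Lemma 2 (Sweep).** *Let $T'$ have $S$ nodes, and let $f$ be a feature. There are functions $F_0,\dots,F_r$ of the other features, with $r\le S$, such that:*

1. *Each $F_j$ is the sum of the trees of $T'$, with $x_f$ set to a possibly different constant in each tree.*
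2. *The summands of $F_0$ and $F_r$ are the trees at $x_f=-2R$ and $x_f=2R$, respectively. Each step changes one summand.*
3. *If, for some values of the other features, $T'$ certifies $y$ for all $x_f\in[-2R,2R]$, then every $F_j$ gives the label $y$ on those values.*

*Proof.* Start every tree at $x_f=-2R$. Go through the thresholds $v\in[-2R,2R)$ of $f$ in increasing order. For each $v$, move the trees containing $(f,v)$ to just above $v$, one at a time. While $v$ is processed, each tree behaves as it does at $v$, or arbitrarily close above $v$. The sum is therefore covered by the certificate at $x_f=v$. ∎

### 4.2 Rigid Pairs

Fix integers $1\le D\le n$, and consider a cube $\{\pm1\}^\nu$ with $\nu\le2n$. A *$D$-subcube* is obtained by fixing at most $D$ coordinates. A function has *degree at most $D$* if it is a linear combination of indicators of $D$-subcubes. It is *$D$-local* if every point lies in a $D$-subcube on which the function is constant. Write $\|F\|=\max|F|$ and
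$$Q=2^D\sum_{j\le D}\binom{2n}{j}\le(12n/D)^D .$$

**Lemma 3.** *Let $F$ and $F'$ have degree at most $D$.*

1. *$F$ is a combination of indicators of $D$-subcubes whose coefficients have absolute sum at most $Q\|F\|$.*
2. *If $F\ge0\ge F'$ on a Hamming ball of radius $D$, then $\|F\|,\|F'\|\le Q\|F-F'\|$.*

*Proof.* Fix a center $\xi^*$, and write $F$ as a multilinear polynomial in the indicators of $\xi_i\ne\xi_i^*$. By Möbius inversion, each coefficient is a signed sum of at most $2^D$ values of $F$ on the ball of radius $D$ around $\xi^*$. The absolute sum of the coefficients is therefore at most $Q$ times the maximum of $|F|$ on this ball. This proves the first claim, and the same quantity bounds $\|F\|$. For the second claim, note that $|F|,|F'|\le|F-F'|$ on the ball. ∎

**Definition 4 (Rigid Pair).** Two subsets $X_+,X_-$ of the cube form an *$\eta$-rigid pair* if they support nonnegative measures $\mu_+,\mu_-$ such that every $D$-subcube $C$ satisfies
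$$\mu_+(C)\ge1,\qquad|\mu_+(C)-\mu_-(C)|\le\eta .$$
A *walk* for the pair is a sequence $F_0,\dots,F_r$ of functions of degree at most $D$, all nonnegative on $X_+$ and nonpositive on $X_-$, whose consecutive differences are $D$-local. Its *length* is $\sum_j\|F_j-F_{j-1}\|$.

**Lemma 4.** *A walk with $r\le1/(4\eta Q)$ steps for an $\eta$-rigid pair has length at most $4r\eta Q\|F_0\|$.*

*Proof.* The sign conditions and Lemma 3 give
$$\int|F_j|\,d\mu_+\le\int F_j\,d\mu_+-\int F_j\,d\mu_-\le\eta Q\|F_j\| .$$
By locality, $|F_j-F_{j-1}|$ attains its maximum on a whole $D$-subcube, which has mass at least $1$. Writing $L$ for the length,
$$\|F_j-F_{j-1}\|\le\int|F_j-F_{j-1}|\,d\mu_+\le\eta Q(\|F_j\|+\|F_{j-1}\|)\le2\eta Q(\|F_0\|+L).$$
Summing over $j$ yields $L\le2r\eta Q\|F_0\|+L/2$. ∎

### 4.3 Rigidity of Random Scores

A *bit* is a feature that we set to $\pm2R$ and identify with its sign. Our ensembles split bits at $0$, so $A_{p,R}$ cannot flip them.

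A *random linear score* $G$ is the sum of $m$ stumps on distinct bits $u_1,\dots,u_m$, whose $2m$ scores are independent and uniform in $[-1,1]$. Thus $G(u)=w_0+\sum_iw_iu_i$, where $w_0$ has mean $0$ and variance $m/6$, and $w_1,\dots,w_m$ are independent with density $1-|w|$. Call $w_i$ *heavy* if $|w_i|\ge1/2$. This has probability $1/4$.

**Parameters.** Fix $\varepsilon\in(0,1)$. Let $b=b(m)\le\alpha m$ be an integer tending to infinity, where $\alpha=\alpha(\varepsilon)>0$ is small. Set $n=25b$ and $\gamma=2^{-b}$. Let $D$ be the least even integer with
$$D\ge\max\Big\{\sqrt n,\ \frac{2(b+5\log m)}{\log(m/2n)}\Big\},$$
and let $\eta=2^{32D+1}\gamma$.

The ratio $\log m/\log(m/2n)$ is $O(1)$ when $b\le\sqrt m$, and $O(\log m)$ otherwise. In both cases it is $o(b)$, so $D/b\le2/\log(1/(50\alpha))+o(1)$. Also,
$$\log(8\eta Q^2)\le-b+32D+4+2D\log(300b/D).$$
Hence, for small enough $\alpha$ and all large $m$,
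$$n\le m/10,\qquad D\le n/1500,\qquad 8\eta Q^2\le2^{-(1-\varepsilon)b}. \tag{2}$$

The next lemma adapts Sherstov's analysis of random halfspaces [13] to real weights.

**Lemma 5.** *With probability $1-o(1)$, a vector $w$ of $n$ independent weights with density $1-|w|$ is* regular *in the following sense. At least $n/5$ entries are heavy. Moreover, for every $|\theta|\le3D$, there are nonnegative measures $\mu_\pm$ on $\{\xi\in\{\pm1\}^n:\pm(\theta+w\cdot\xi)\ge\gamma\}$ such that every $D$-subcube $C$ satisfies*
$$\mu_+(C)\ge2^{-16D},\qquad\mu_\pm(C)\le1,\qquad|\mu_+(C)-\mu_-(C)|\le\gamma .$$

*Proof.* The claim on heavy entries is the law of large numbers, and we assume it from now on.

Let $Y$ be the sum of three independent uniform variables on $[-1/3,1/3]$. Its characteristic function satisfies $|\varphi(\omega)|\le\min\{1,27/|\omega|^3\}$, so $\int|\omega\varphi(\omega)|\,d\omega\le27$. For a set $I$ of at most $n/100$ indices, let $g_I$ be the density of $\gamma Y+\sum_{i\notin I}w_i\xi_i$, with $\xi$ uniform. By Fourier inversion,
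$$\sup|g_I'|\le\frac1{2\pi}\int|\omega\,\varphi(\gamma\omega)|\prod_{i\notin I}|\cos(\omega w_i)|\,d\omega .$$

For $|\omega|\le3/2$ we have $|\cos(\omega w_i)|\le\exp(-\omega^2w_i^2/2)$. Since $\sum_{i\notin I}w_i^2\ge n/22$, this range contributes at most $44/n$ to the integral.

For $|\omega|>3/2$ we have $\mathbb E\cos^2(\omega w_i)=\frac12\big(1+\frac{\sin^2\omega}{\omega^2}\big)\le\frac34$. There are at most $2^{0.081n}$ sets $I$. The contribution of this range, summed over all of them, therefore has expectation at most
$$2^{0.081n}\,(3/4)^{0.495n}\cdot27\gamma^{-2}\le27\cdot2^{-0.04n}.$$
By Markov's inequality, it is at most $1/n$ with probability $1-o(1)$.

In that event, every $g_I$ is an $(8/n)$-Lipschitz density, so $g_I\le1$. Chebyshev's inequality puts mass at least $1/2$ on $[-2\sqrt n,2\sqrt n]$. Hence $g_I(s_I)\ge1/(8\sqrt n)$ at some point $s_I$ of this interval. For large $n$,
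$$g_I\ge\frac1{8\sqrt n}-\frac8n\ge2^{-D}\quad\text{on }[s_I-1,s_I+1]. \tag{3}$$

Let $\chi$ be the density of $\gamma Y$, and set $\mu_\pm(\xi)=2^{-n}\chi(\pm2\gamma-\theta-w\cdot\xi)$. The supports are as required. If $C$ fixes the coordinates in $I$ to $(\xi_i)_{i\in I}$, then
$$\mu_\pm(C)=2^{-|I|}\,g_I\Big(\pm2\gamma-\theta-\sum_{i\in I}w_i\xi_i\Big).$$
This gives $\mu_\pm(C)\le1$ and $|\mu_+(C)-\mu_-(C)|\le32\gamma/n\le\gamma$.

For the lower bound, let $|I|\le D$ and choose a set $H$ of $14D$ heavy indices outside $I$. By (2), $|I\cup H|\le n/100$. The number
$$s=2\gamma-\theta-\sum_{i\in I}w_i\xi_i-s_{I\cup H}$$
satisfies $|s|\le7D$. Flipping the coordinates in $H$ one at a time takes $\sum_{i\in H}w_i\xi_i$ from at most $-7D$ to at least $7D$, in steps of at most $2$. Some assignment thus brings it within $1$ of $s$. By (3), the corresponding subcube of $C$ has $\mu_+$-mass at least $2^{-15D}2^{-D}$. ∎

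A replacement may contain deep trees. We deal with them by a *restriction*, which fixes all but $n$ *live* bits in a group of $m$.

**Lemma 6.** *Consider one or two independent random linear scores on disjoint groups of bits. With probability $1-o(1)$, the following holds. For every ensemble $T'$ with at most $2^b$ nodes, the groups can be restricted so that:*

1. *each score becomes $\theta+w\cdot\xi$ with $|\theta|\le1$ and $w$ regular;*
2. *for any values of the features outside the groups, each tree of $T'$ is a $(D/2)$-local function of the live bits, of degree at most $D/2$.*

*Proof.* In each group, choose the live set $V$ and the values of the other bits uniformly at random.

Consider one score. By Lemma 5 and Markov's inequality, with probability $1-o(1)$ at least half of the sets $V$ have regular weights. With probability $1-o(1)$, there are also at least $m/5$ heavy weights, and $|w_0|\le\sqrt{m\log\log m}$. Fix such a score and any $V$.

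The offset $\theta(u)=w_0+\sum_{i\notin V}w_iu_i$ has variance at least $m/40$. By the Berry–Esseen theorem, it takes each sign with probability at least
$$\Phi\big(-\sqrt{40\log\log m}\big)-O(m^{-1/2})\ge m^{-1/4},$$
where $\Phi$ is the normal distribution function. Draw independent uniform $u,u'$, and turn $u$ into $u'$ one coordinate at a time. With probability at least $m^{-1/2}$ the offset changes sign, and then $|\theta|\le1$ somewhere on the way. The path has at most $m$ points, each of them uniform, so $\Pr[|\theta|\le1]\ge m^{-3/2}$. Item 1 therefore holds with probability at least $m^{-2}$ per group, and at least $m^{-4}$ overall.

Now consider a leaf of $T'$. The bit vectors consistent with its path, if any, form a subcube that fixes some number $a$ of bits. The probability that a given $j$ of these are live, while the rest are fixed consistently with the leaf, is at most $(n/m)^j2^{j-a}$. There are at most $2^a$ such subsets. So the leaf survives with more than $D/2$ constrained live bits with probability at most $(2n/m)^{D/2}$. Item 2 thus fails with probability at most $2^b(2n/m)^{D/2}\le m^{-5}$, and some restriction satisfies both items. ∎

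After this restriction, a sweep along a feature outside the groups consists of functions of degree at most $D$ with $D$-local differences.

### 4.4 Lower Bound for Random Scores

The *star ensemble* has $m$ trees of depth two. Tree $i$ splits the feature $x_0$ at $0$. It then tests the bit $u_i$ on the left and the bit $u_i'$ on the right. All $4m$ scores are independent and uniform in $[-1,1]$. The root is the only tied split, and $\kappa=m$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $\alpha>0$ with the following property. Let $b=b(m)\le\alpha m$ be an integer tending to infinity. With probability $1-o(1)$, for all $p$ and $R$, every compositional $2^{-b}$-replacement for the star ensemble has at least $2^{(1-\varepsilon)b}$ nodes. In particular, $U(T)=2^{\Theta(m)}$ with probability $1-o(1)$.*

*Proof.* The raw prediction is $G(u)$ for $x_0\le0$ and $G'(u')$ otherwise, where $G,G'$ are independent random linear scores. Assume that they satisfy Lemma 6. Let $T'$ be a compositional $\gamma$-replacement with $S<2^{(1-\varepsilon)b}$ nodes, so that $8S\eta Q^2<1$ by (2). Apply the restriction, and work on the cube of the $2n$ live bits.

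Let $X_+$ be the set where $G,G'\ge\gamma$, and $X_-$ the set where $G,G'\le-\gamma$. The products of the measures from Lemma 5, multiplied by $2^{32D}$, show that this pair is $\eta$-rigid. On $X_\pm$, the star ensemble predicts $\pm1$ with margin $\gamma$ for every value of $x_0$. The sweep $F_0,\dots,F_r$ along $x_0$ is therefore a walk, and Lemma 4 gives
$$\|F_0-F_r\|\le4S\eta Q\|F_0\|. \tag{4}$$

Consider the ball of radius $D$ around a point that maximizes $G$ and minimizes $G'$. There $G\ge n/10-1-2D\ge1$, and likewise $G'\le-1$. On this ball $T'$ must predict $+1$ when $x_0=-2R$, and $-1$ when $x_0=2R$. So $F_0\ge0>F_r$ on the ball.

Lemma 3 and (4) now give $\|F_0\|\le4S\eta Q^2\|F_0\|$, which forces $F_0=0$. Then $F_r=0$ by (4), a contradiction.

For the last claim, take $b=\lfloor\alpha m\rfloor$ and recall that $U(T)=O(4^m)$. ∎

The exponential dependence on $\kappa$ in Corollary 1 is thus necessary. If $b$ grows faster than $\log m$ and more slowly than $m$, Theorems 1 and 3 together give $U_\gamma(T)=\gamma^{-1\pm o(1)}$.

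### 4.5 Lower Bound for Two Trees per Split

The star ensemble has one split shared by many trees. Scores that cancel exactly can pass the same obstruction along a chain of pairwise ties.

**Theorem 4.** *For all large $m$, there is an ensemble of $2m+1$ trees of depth at most two, with $\kappa=2$, such that for all $p$ and $R$ every compositional replacement has $2^{\Omega(m)}$ nodes.*

*Proof.* Take $\varepsilon=1/2$ and $b=\lfloor\alpha m\rfloor$, and fix a linear score $G(u)$ that satisfies Lemma 6. Add bits $z_0,\dots,z_m$. Call $i\in\{1,\dots,m\}$ a *wall* of $z$ if $z_{i-1}\ne z_i$. With $a=\lfloor m/8\rfloor$ and $\Lambda=2D+3$, define
$$\widehat T(z,u)=G(u)+\Lambda\sum_{i=1}^m\mathbf 1[z_{i-1}\ne z_i]-\Lambda(a+1).$$
This uses $m$ stumps, $m$ trees of depth two and one constant tree.

Suppose that $T'$ is a compositional replacement with $S<2^{b/4}/m$ nodes. By (2), $8m^2S^2\eta Q^2<1$ and $S<2^{a-1}$. Restrict $u$ as in Lemma 6.

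Let $Z^-$ and $Z^+$ be the sets of vectors $z$ with $z_0=1$ that have exactly $a$ and $a+2$ walls, respectively. On $Z^\pm$, the raw prediction of $T$ is $\theta\pm\Lambda+w\cdot\xi$. Fix $z^\pm\in Z^\pm$, and let $F^\pm=\widehat{T'}(z^\pm,\cdot)$.

*Step 1: each tree of $T'$ barely varies within $Z^-$ or within $Z^+$.* Consider $Z^-$, the other case being identical. Since $|\theta-\Lambda|\le3D$, Lemma 5 shows that the sets where $\theta-\Lambda+w\cdot\xi$ is at least $\gamma$, or at most $-\gamma$, form an $\eta$-rigid pair.

If $0<i<m$ and $z_{i-1}\ne z_{i+1}$, then flipping $z_i$ moves a wall by one position. The raw prediction of $T$ is the same for every real value of this feature. The sweep along $z_i$, in either direction, is therefore a walk for the pair. Any $z\in Z^-$ can be reached from $z^-$ by at most $m^2$ such moves, which gives a walk with at most $m^2S$ steps.

Each step changes one tree, so the length of the walk bounds the total change of any single tree. By Lemma 4, every tree $t$ of $T'$ satisfies
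$$\|t(z,\cdot)-t(z^\pm,\cdot)\|\le4m^2S\eta Q\|F^\pm\|\qquad\text{for all }z\in Z^\pm. \tag{5}$$

*Step 2: no tree separates $Z^-$ from $Z^+$.* Fix $t$ and $\xi$. The vectors $z$ that reach a given leaf form a subcube. Suppose that none of these subcubes meets both $Z^-$ and $Z^+$.

Each $z\in Z^-$ has at least $m-1-2a$ indices with $z_{i-1}=z_i=z_{i+1}$, and flipping any one of them leads into $Z^+$. The subcube containing $z$ must fix all these indices, so it contains at most $2^{2a+1}$ points of $Z^-$. Then
$$S\ge\binom ma2^{-2a-1}\ge8^a\,2^{-2a-1}=2^{a-1},$$
a contradiction. So $t(z,\xi)=t(z',\xi)$ for some $z\in Z^-$ and $z'\in Z^+$.

*Step 3: the ensemble must separate them.* Combine Step 2 with (5), and sum over the at most $S$ trees:
$$\|F^+-F^-\|\le4m^2S^2\eta Q\,(\|F^+\|+\|F^-\|).$$
Choosing signs greedily gives a point $\xi^*$ with $|w\cdot\xi^*|\le1$. On the ball of radius $D$ around it, $|\theta+w\cdot\xi|\le2D+2<\Lambda$. Hence $F^+\ge0>F^-$ there, and Lemma 3 gives
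$$\|F^+\|+\|F^-\|\le2Q\|F^+-F^-\|\le8m^2S^2\eta Q^2\,(\|F^+\|+\|F^-\|).$$
The coefficient on the right is less than $1$, so $F^-=0$, a contradiction. ∎

After rescaling the scores of this ensemble, inverse-polynomial noise lowers its cost to a polynomial, by Corollary 1. Note also that both hard ensembles are easy to verify exactly against $L_\infty$-attackers. For the star, one tries the reachable outcomes of the root. For the chain, one uses dynamic programming. The blow-up comes from verifying one tree at a time, and it arises even where verification itself is tractable.

## 5 Related Work

The closest works are those on large-spread voting ensembles [6], large-spread boosted ensembles [5] and well-typed ensembles [4]. They develop verification and training algorithms, and assess the resulting models empirically. The last also shows that its class strictly contains the large-spread one. We are not aware of an earlier lower bound on the size of a replacement from these classes, or from the class accepted by the test of [1].

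Vidal and Schiffer [15] convert an ensemble into one equivalent tree, and Komusiewicz et al. [11] show that a single tree can need exponentially more nodes than a voting ensemble. That separation does not imply ours. Indeed, Theorem 1 shows that voting ensembles are cheap to untie. For neural networks, Mirman et al. [12] prove limits on what interval analysis can certify.

Our problem resembles hazard-free computation, where a circuit must give a stable output whenever its unstable inputs do not affect the answer. Exponential gaps are known for circuits [8], and decision trees are studied in [3]. Our inputs are real numbers, so different trees can resolve an unstable input at different thresholds. Both of our constructions rely on this freedom.

Hard distributions concentrated near the boundary of a halfspace appear in the work of Goldmann, Håstad and Razborov [7]. Sherstov [13] built, from random weights, distributions that low-degree polynomials cannot tell apart, and used them to bound the threshold degree of an intersection of two halfspaces. Lemma 5 follows this idea. Lemma 3 and the use of random restrictions are standard. Our hard ensembles have degree two, so a degree lower bound cannot apply. The new step is Lemma 4, which bounds how quickly one sign representation can be deformed into another.

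## 6 Conclusion

We studied the weakest form of the large-spread condition, in which trees are only forbidden to share a split. Meeting it costs polynomial size for voting ensembles. For boosted ensembles of bounded depth, the worst-case cost is exponential in the number of trees per split when scores are noisy, and in the total number of trees when scores are arbitrary.

These results are asymptotic and concern the preservation of all robust predictions. On a fixed finite test set, a small enough nudge changes no prediction, so the lower bounds are consistent with the experiments in [4, 5]. Two questions remain open. One is to determine the cost of each individual architecture under random scores. The other is whether a well-typed ensemble can be superpolynomially smaller than all of its tie-free replacements.
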